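# Quantile Propagation Can Escape a Trap of Expectation Propagation in Square-Link Poisson Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile propagation (QP) replaces the moment matching of expectation propagation (EP) by a Wasserstein projection. Its known advantage is a smaller variance in a single update, and the reported gains in test likelihood are tiny. We show that the gain can be unbounded in the square-link Poisson model on which QP was first tested.

For every kernel and dataset, EP from the standard initialization converges to a nearly zero-mean approximation if the prior mean is small enough. Such an approximation predicts poorly at every sample size. In contrast, every QP fixed point with stable mean updates has covariance at most $O(Y)$ times that of Gaussian regression, where $Y$ is the largest count.

For $N$ bounded positive counts at one input, with $N$ large and a sufficiently small positive prior mean, we follow both algorithms through all their iterations. The variance of QP becomes smaller by a factor of order $N$. On Poisson test counts with the training mean $\bar y$, its excess log loss is $O(1/N)$, against at least $\frac12\log\bar y-\frac32$ for EP. For the exponential kernel on a grid and a smooth positive intensity, we obtain a nonparametric separation whenever QP converges.

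## 1 Introduction

Gaussian process (GP) models with non-Gaussian likelihoods require approximate inference. EP (Opper and Winther, 2000; Minka, 2001) fits one Gaussian factor per observation by matching moments. Zhang et al. (2020) introduced QP, which minimizes the $L_2$ Wasserstein distance instead. They proved that, from the same cavity distribution, QP returns the same mean as EP and no larger a variance. They left the comparison of fixed points open.

It is unclear from these results how much QP can gain. In their Poisson experiment, the negative test log-likelihood falls from 1.6068 to 1.6065. Moreover, the two projections nearly agree once the posterior is concentrated.

We show that the projection can decide whether the approximation concentrates at all. The Poisson model of Zhang et al. has intensity $f^2$ and a zero-mean prior, so it is invariant under $f\mapsto-f$. A Gaussian that respects this symmetry puts much of its mass near zero intensity. To first order, EP leaves a small asymmetry unchanged. QP amplifies it, at a rate set by the variance that it removes.

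**Contributions.** First, in Section 4, we prove a lower bound for EP. For every kernel and dataset, its zero-mean fixed point attracts the standard initialization, survives small perturbations, and has a prediction error that does not vanish with more data. We also determine exactly when the corresponding QP fixed point is linearly unstable.

Second, in Section 5, we bound the covariance of every QP fixed point whose mean updates are stable. The dependence on the largest count is optimal. For attractive kernels and a positive prior mean, such fixed points exist, and QP can converge to no others from the standard initialization.

Finally, in Section 6, we give two separations. The first concerns the undamped sequential algorithm of Zhang et al. and assumes nothing about convergence. The second is nonparametric and concerns fixed points.

## 2 Related Work

The closest work is Zhang et al. (2020), whose projection formulas we use. The relative variance removed by the projection is the normality statistic of del Barrio et al. (1999). Wang and Wei (2026) study its geometry. These results concern a single projection. We know of no earlier proof of an unbounded predictive advantage of QP over EP.

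Dehaene and Barthelmé (2015) bound the error of EP for strongly log-concave sites, which excludes the square link. Dehaene and Barthelmé (2018) show that EP behaves like Newton's method in the large-data limit and can have fixed points at individual modes. The last stage of Appendix D uses their Newton interpretation.

The square link has been used by Lloyd et al. (2015) and Walder and Bishop (2017). John and Hensman (2018) discuss difficulties caused by its sign ambiguity. Ghorbani et al. (2019) show that mean-field inference for topic models can destabilize a symmetric fixed point. That instability is harmful, whereas ours improves prediction.

## 3 Prerequisites

### 3.1 Gaussian Process Poisson Models

Let $\boldsymbol f\sim\mathcal N(\varepsilon\mathbf 1,K)$ and $y_i\mid f_i\sim\mathrm{Poisson}(f_i^2)$ for $i=1,\dots,N$. The hyper-parameters are fixed, $K_{ii}>0$, and $\varepsilon\ge0$. If $K$ is singular, we assume that $\mathbf 1$ lies in its range and read precision matrices as quadratic forms on that range. Put

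$$S=\{i:y_i\ge1\},\qquad Y=\max(1,y_1,\dots,y_N),\qquad \boldsymbol\eta=\varepsilon K^{-1}\mathbf 1,\qquad \Gamma=(K^{-1}+2I)^{-1}.$$

Thus $\Gamma$ is the posterior covariance of GP regression with noise variance $1/2$. We write $Z$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$.

### 3.2 Expectation and Quantile Propagation

Write the site functions as $t_i(f)\propto\exp(-f^2+\nu_if-\tau_if^2/2)$. The approximate posterior is $q=\mathcal N(\boldsymbol\mu,\Sigma)$, where

$$\Sigma^{-1}=\Gamma^{-1}+\operatorname{diag}(\tau_i),\qquad \boldsymbol\mu=\Sigma(\boldsymbol\eta+\boldsymbol\nu),\qquad v_i=\Sigma_{ii}.\tag{1}$$

To update site $i$, compute

$$a=1/v_i-\tau_i,\qquad h=\mu_i/v_i-\nu_i,\qquad z=h/\sqrt a.$$

The update is defined whenever the tilted distribution is normalizable, that is, when $a>0$. The tilted distribution is then the law of $X/\sqrt a$, where $X$ has density

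$$p_{y,z}(x)\propto x^{2y}e^{-x^2/2+zx},\qquad y=y_i.$$

Let $m(z)=\mathbb EX$, so that $m'(z)=\operatorname{Var}X$. Both algorithms replace $X$ by $\mathcal N(m,w)$. EP takes $w=m'$. QP takes

$$\sqrt w=\int\varphi\big(\Phi^{-1}(F(x))\big)\,dx,\tag{2}$$

where $F$ is the distribution function of $X$. Equivalently, $\sqrt w=\mathbb E[XZ]$ under the increasing coupling. The squared Wasserstein distance from $X$ to $\mathcal N(m,w)$ is $m'-w$ (Zhang et al., 2020, Section 4.2 and the proof of Theorem 2). After the update,

$$\mu_i=\frac m{\sqrt a},\qquad v_i=\frac wa,\qquad \tau_i=\frac{1-w}{v_i},\qquad \nu_i=\sqrt a\Big(\frac mw-z\Big).\tag{3}$$

Define $\delta=1-w/m'$. It vanishes for EP and lies in $(0,1)$ for QP when $y\ge1$. When $y=0$, both algorithms set $\nu_i=\tau_i=0$.

A *sweep* updates sites $1,\dots,N$ in order. The *standard initialization* is $t_i\equiv1$, that is, $\nu_i=0$ and $\tau_i=-2$. A *fixed point* is a set of sites for which $q$ is proper and every update is defined and changes nothing.

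### 3.3 Prediction Error

Both of our error measures ignore the sign of $f$. For a test count with law $\mathrm{Poisson}(\lambda)$, the *excess log loss* is the KL divergence from that law to the predictive law $\mathbb E_q\,\mathrm{Poisson}(f^2)$. Our statements also hold if $f^2$ is replaced by a moment-matched Gamma variable, as in Zhang et al. For a true intensity $f_0^2$ with $f_0>0$, the *risk* is

$$\mathcal R(q)=\frac1N\sum_i\mathbb E_q\big(|f_i|-f_0(x_i)\big)^2.$$

## 4 The Zero-Mean Trap

### 4.1 Properties of the Local Update

For $z>0$, define

$$\beta=m(m-z),\qquad \theta=1-z/m,\qquad g=1-zw/m,$$

and extend these continuously to $z=0$. By (3), an updated site satisfies

$$\nu_i=g\mu_i/v_i,\qquad \nu_i-\tau_i\mu_i=\beta/\mu_i=a\theta\mu_i.\tag{4}$$

**Lemma 1.** *For QP, every $y\ge1$ and every $z\ge0$:*

*(a) $m'=2y+1-\beta$ and $zm'\le m$. In particular $g\ge\delta$. Also $\beta>0$ for $z>0$.*

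*(b) $1/w\le1+2y/(z^2+2y-1)\le3$.*

*(c) $\theta\ge2y/(z^2+4y+5)$ and $|\beta-2y|\le3y\theta$.*

*(d) There is an absolute constant $c_0>0$ such that $w>1$ implies $\delta\ge c_0$.*

*(e) On the real line, $w$ is even and continuously differentiable, and $w(0)\ge16/\pi^2>1$.*

*Proof.* See Appendix A. ∎

Part (d) is the main fact. It says that QP makes $\tau_i$ negative only when it also removes a fixed share of the tilted variance.

### 4.2 Stability of the Mean Update

A *mean sweep* holds $\boldsymbol\tau$ fixed and resets each $\nu_i$ in turn so that $\mu_i$ equals the tilted mean. Call a fixed point *mean-stable* if the Jacobian of the mean sweep there has spectral radius at most one.

**Theorem 1.** *At every EP fixed point, the Jacobian of the mean sweep is zero. A QP fixed point is mean-stable if and only if*

$$\Sigma^{-1}\succeq\operatorname{diag}(\delta_i/v_i).\tag{5}$$

*Proof.* See Appendix B. ∎

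When all inputs coincide, (5) reads $\sum_i\delta_i\le1$. Small local reductions of variance therefore accumulate into an instability.

### 4.3 Zero-Mean Fixed Points

**Theorem 2.** *Fix any kernel and counts.*

*(a) For $\varepsilon=0$, each algorithm has exactly one fixed point with $\boldsymbol\mu=0$ and converges to it from the standard initialization.*

*(b) For all sufficiently small $\varepsilon$, EP converges from the standard initialization and from all nearby ones. Its limit tends to its zero-mean fixed point as $\varepsilon\to0$.*

*(c) At the zero-mean QP fixed point, the Jacobian of the full sweep has spectral radius greater than one exactly when (5) fails.*

*Proof.* See Appendix B. ∎

No choice of variance can repair a zero-mean approximation.

**Proposition 1.** *Every zero-mean Gaussian $q$ has $\mathcal R(q)\ge(1-2/\pi)N^{-1}\sum_if_0(x_i)^2$. For $\lambda\ge1$, its excess log loss is at least $\frac12\log\lambda-1.46$.*

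*Proof.* The minimum of $\mathbb E(\sigma|Z|-s)^2$ over $\sigma$ is $(1-2/\pi)s^2$, which gives the first claim.

If $f\sim\mathcal N(0,v)$, then $f^2$ is exactly Gamma distributed, and the predictive law is

$$q(y)=\binom{2y}{y}4^{-y}r^y\sqrt{1-r},\qquad r=\frac{2v}{1+2v}.$$

This decreases in $y$, so $q(y)\le1/(y+1)$. By Jensen's inequality, the expected log loss is at least $-\log\mathbb E[1/(y+1)]\ge\log\lambda$. An integer variable of variance $\lambda$ has entropy at most $\frac12\log(2\pi e(\lambda+1/12))$, by the Gaussian entropy bound after adding uniform noise. For $\lambda\ge1$ this is at most $\frac12\log\lambda+1.46$. ∎

## 5 Variance of QP at Fixed Points

### 5.1 General Kernels

**Theorem 3.** *There is an absolute constant $\Lambda$ such that, for every kernel and all counts, every mean-stable QP fixed point satisfies*

$$\Sigma\preceq(1+\Lambda Y)\,\Gamma.$$

*Proof.* Put $\Lambda=2/c_0$. Since $w\le m'\le2y+1$, Lemma 1(d) gives $w_i-1\le\Lambda Y\delta_i$. By symmetry this also holds when $z_i<0$. Equations (1), (3) and (5) now give

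$$\Gamma^{-1}=\Sigma^{-1}+\operatorname{diag}\big((w_i-1)/v_i\big)\preceq(1+\Lambda Y)\Sigma^{-1}.\qquad∎$$

**Remark.** Linear growth in $Y$ is necessary. For $N=1$ and $\varepsilon=0$, the fixed point is mean-stable and $\Sigma=w(0)\Gamma$. As $Y\to\infty$, $X/\sqrt{2Y}$ tends to a random sign in Wasserstein distance, so $w(0)\sim4Y/\pi$.

**Corollary 3.1.** *Let $x_i=i/N$, and fix a squared exponential or exponential kernel. Then $\max_i\Gamma_{ii}=O(N^{-1/2})$, and every mean-stable QP fixed point has $\max_iv_i=O(YN^{-1/2})$.*

*Suppose also that $\varepsilon=0$ and $|S|/N$ is bounded away from zero. Then $\max_iv_i$ is bounded away from zero at the zero-mean fixed points of both algorithms. If in addition $Y=o(\sqrt N)$, that of QP is linearly unstable for large $N$.*

*Proof.* In GP regression, the average of the $n$ observations nearest to $x_i$ estimates $f_i$ with mean squared error $O(n/N)+1/(2n)$. Taking $n=\lceil\sqrt N\rceil$ bounds $\Gamma_{ii}$.

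At a zero-mean fixed point, $w_i-1\ge1/2$ on $S$, and $\Gamma^{-1}\succ\operatorname{diag}((w_i-1)/v_i)$. Evaluate both forms on the first column of $K$, whose entries lie between positive constants. The left side is $O(N)$ and the right side is $\Omega(N/\max_iv_i)$. The last claim follows from Theorems 3 and 2(c). ∎

### 5.2 Attractive Kernels

Call $K$ *attractive* if it is invertible and $K^{-1}$ has nonpositive off-diagonal entries and positive row sums. The exponential kernel $\gamma e^{-|x-x'|/\ell}$ on a grid is an example, as its tridiagonal inverse shows. For these kernels, stability need not be assumed.

Call a fixed point *positive* if $\boldsymbol\nu\ge0$. Let $\hat{\boldsymbol f}$ maximize the exact posterior density over $\{f_i>0\text{ for }i\in S\}$.

**Theorem 4.** *Let $K$ be attractive and $\varepsilon>0$. For any counts, QP has a positive fixed point, and every fixed point to which it converges from the standard initialization is positive. Every positive fixed point is mean-stable and satisfies*

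$$\tfrac1{10}\Gamma\preceq\Sigma\preceq(1+\Lambda Y)\Gamma,\qquad \|\boldsymbol\mu-\hat{\boldsymbol f}\|^2\le9Y\big(N+\tfrac12\mathbf 1^{\mathsf T}K^{-1}\mathbf 1\big)\max_iv_i.$$

*Proof.* See Appendix C. ∎

These bounds are uniform as $\varepsilon\to0$, which is the regime in which EP is trapped.

## 6 Separation Examples

### 6.1 Constant Intensity

Let all inputs coincide, so that there is one latent value with prior $\mathcal N(\varepsilon,k)$. This design is available for any kernel, including the squared exponential. Let $\bar y$ be the mean training count, and draw test counts from $\mathrm{Poisson}(\bar y)$.

**Theorem 5.** *Fix $k>0$ and $Y$. There are $N_0$ and $\varepsilon_1>0$ such that the following holds for $N\ge N_0$ and any counts in $\{1,\dots,Y\}$. Run undamped sweeps from the standard initialization. Implied constants depend only on $k$ and $Y$.*

*(a) For every $0<\varepsilon\le\varepsilon_1$, all QP updates are defined. After $O(\log(1/\varepsilon)+N\log N)$ site updates, every further iterate satisfies*

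$$\mu=\sqrt{\bar y}+O(1/N),\qquad 1/v=4N+O(1),$$

*and has excess log loss $O(1/N)$.*

*(b) For all sufficiently small $\varepsilon>0$, depending on the data, EP converges to a fixed point with $v=\bar y+O(1/N)$ and excess log loss at least $\frac12\log\bar y-\frac32$.*

*Proof.* See Appendix D. ∎

The ratio of the two variances is $(4+O(1/N))N\bar y$. Choosing large counts and then large $N$ also makes the gap in test log-likelihood arbitrarily large.

### 6.2 Smooth Intensity

**Theorem 6.** *Fix an exponential kernel and a positive $f_0\in C^1[0,1]$. Let $x_i=i/N$, and draw $y_i\sim\mathrm{Poisson}(f_0(x_i)^2)$ independently.*

*(a) All positive QP fixed points, for all $0<\varepsilon\le1$, have risk at most $B_N$, where $B_N$ depends only on the data and $\mathbb EB_N=O(N^{-1/2}\log^2N)$.*

*(b) For every dataset, the limit $q_\varepsilon$ of EP from the standard initialization satisfies*

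$$\lim_{\varepsilon\to0}\mathcal R(q_\varepsilon)\ge\Big(1-\frac2\pi\Big)\frac1N\sum_if_0(x_i)^2.$$

*Proof.* Part (b) follows from Theorem 2(b) and Proposition 1.

For (a), let $L$ be the log posterior and let $\boldsymbol f_0$ collect the values $f_0(x_i)$. On the domain defining $\hat{\boldsymbol f}$ we have $-\nabla^2L\succeq\Gamma^{-1}\succeq2I$. Hence

$$2\|\hat{\boldsymbol f}-\boldsymbol f_0\|^2\le\nabla L(\boldsymbol f_0)^{\mathsf T}\,\Gamma\,\nabla L(\boldsymbol f_0).$$

Here $\nabla L(\boldsymbol f_0)=\boldsymbol\zeta-K^{-1}\boldsymbol d$, where $\boldsymbol d=\boldsymbol f_0-\varepsilon\mathbf 1$ and $\zeta_i=2(y_i-f_{0,i}^2)/f_{0,i}$. Since $\Gamma\preceq K$,

$$\|\hat{\boldsymbol f}-\boldsymbol f_0\|^2\le\boldsymbol\zeta^{\mathsf T}\Gamma\boldsymbol\zeta+\boldsymbol d^{\mathsf T}K^{-1}\boldsymbol d.$$

The $\zeta_i$ are independent and centered with variance 4. So the first term has mean $4\operatorname{tr}\Gamma=O(\sqrt N)$. With $r=e^{-1/(\ell N)}$, the second term equals

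$$\frac{d_1^2}{\gamma}+\sum_{i<N}\frac{(d_{i+1}-rd_i)^2}{\gamma(1-r^2)}=O(1),$$

uniformly in $\varepsilon$. Finally, $\mathcal R(q)\le\max_iv_i+N^{-1}\|\boldsymbol\mu-\boldsymbol f_0\|^2$. Theorem 4 and Corollary 3.1 bound this by $O(Y^2N^{-1/2})+2\boldsymbol\zeta^{\mathsf T}\Gamma\boldsymbol\zeta/N$. The Poisson tail bound gives $\mathbb EY^2=O(\log^2N)$. ∎

## 7 Conclusions

The one-step variance inequality of Zhang et al. can grow into an unbounded predictive advantage. In our examples the cause is mode selection. The exact posterior has two mirror-image modes that give the same predictions. EP covers both, while QP selects one. QP therefore understates the variance of the signed latent function, and predicts better as a result.

**Limitations and Future Work.** The lower bound for EP concerns initializations near the standard one and a prior mean below a data-dependent threshold. It does not exclude good EP fixed points reached from other starting points. At $\varepsilon=0$ in exact arithmetic, both algorithms stay symmetric. We control the QP iterates only in the setting of Theorem 5, and we do not prove that QP converges in that of Theorem 6. Away from zero mean, mean-stability need not coincide with stability of the full sweep. Hyper-parameter learning is not covered.

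## References

- Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Dehaene, G. and Barthelmé, S. (2015). Bounding errors of expectation-propagation. *NeurIPS*.
- Dehaene, G. and Barthelmé, S. (2018). Expectation propagation in the large data limit. *JRSS B*.
- del Barrio, E., Cuesta-Albertos, J., Matrán, C. and Rodríguez-Rodríguez, J. (1999). Tests of goodness of fit based on the $L_2$-Wasserstein distance. *Ann. Statist.*
- Ghorbani, B., Javadi, H. and Montanari, A. (2019). An instability in variational inference for topic models. *ICML*.
- John, S. T. and Hensman, J. (2018). Large-scale Cox process inference using variational Fourier features. *ICML*.
- Lloyd, C., Gunter, T., Osborne, M. and Roberts, S. (2015). Variational inference for Gaussian process modulated Poisson processes. *ICML*.
- Minka, T. (2001). Expectation propagation for approximate Bayesian inference. *UAI*.
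- Opper, M. and Winther, O. (2000). Gaussian processes for classification: mean-field algorithms. *Neural Computation*.
- Stam, A. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*.
- Walder, C. and Bishop, A. (2017). Fast Bayesian intensity estimation for the permanental process. *ICML*.
- Wang, B. and Wei, P. (2026). Relative Wasserstein angle and the problem of the $W_2$-nearest Gaussian distribution. arXiv:2601.22355.
- Zhang, R., Walder, C., Bonilla, E., Rizoiu, M.-A. and Xie, L. (2020). Quantile propagation for Wasserstein-approximate Gaussian processes. *NeurIPS*. arXiv:1912.10200.

## A Proof of Lemma 1

**(a)** Integration by parts gives $\mathbb EX^2=2y+1+zm$, so $m'=2y+1-\beta$. Put $u=m-z$. Then

$$u(0)=0,\qquad u'=2y-u(u+z),\qquad u''=-u'(2u+z)-u.$$

At a zero of $u$ we have $u'=2y>0$. Hence $u>0$ and $\beta>0$ for $z>0$. At a zero of $u'$ we have $u''<0$. So there is $z_*\in(0,\infty]$ with $u'>0$ before $z_*$ and $u'<0$ after it.

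On $[0,z_*)$ we have $u''\le-u$. If $z_*>\pi/2$, then $u'\sin z-u\cos z$ is nonincreasing on $[0,\pi/2]$. This gives $u'(\pi/2)\le0$, a contradiction. Thus

$$z_*\le\pi/2,\qquad m'\le1\text{ on }[z_*,\infty).\tag{6}$$

Finally, $zu'\le u$ holds by concavity before $z_*$ and by sign after it. This is $zm'\le m$.

**(b)** Let $\operatorname{ent}$ denote differential entropy, and let $J$ be the Fisher information of $X$. Stam's inequality (Stam, 1959) states that $e^{2\operatorname{ent}X}J\ge2\pi e$. By (2) and Jensen's inequality,

$$\sqrt w=\mathbb E\,\frac{\varphi(\Phi^{-1}(F(X)))}{p_{y,z}(X)}\ge e^{\operatorname{ent}X-\operatorname{ent}Z}\ge J^{-1/2}.$$

Since $\int p_{y,z}''=0$, we have $J=1+2y\,\mathbb EX^{-2}$. Also $1/\mathbb EX^{-2}$ is the second moment of $p_{y-1,z}$. This is at least $2y-1+z^2$, because the mean of $p_{y-1,z}$ is at least $z$.

**(c)** We have

$$m^2\le z^2+2\beta\le z^2+4y+2.\tag{7}$$

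For $z\ge z_*$ we have $\beta\ge2y$, so $\theta=\beta/m^2\ge2y/(z^2+4y+2)$. By (a), $\theta$ is nonincreasing. Since $z_*^2<3$, the first claim follows for all $z$.

For the second claim, note that $|\beta-2y|=|m'-1|$. If $m'\ge1$, then (a) gives $m'-1\le m'\theta\le3y\theta$. Otherwise, (b) gives

$$1-m'\le1-w\le\frac{2y}{z^2+4y-1}\le3\theta.$$

**(e)** Evenness follows by reflection. The $z$-derivative of the integrand in (2) is $-\Phi^{-1}(F)\,\partial_zF$. Locally uniformly in $z$, these two factors are $O(1+|x|)$ and $O(e^{-x^2/4})$. Dominated convergence shows that $w$ is $C^1$.

At $z=0$, the increasing coupling gives $X$ and $Z$ the same sign, and $|X|$ increases with $|Z|$. Also $|X|$ is a chi variable with at least three degrees of freedom. Therefore $\sqrt{w(0)}\ge\mathbb E|X|\,\mathbb E|Z|\ge4/\pi$.

**(d)** By (6), $w>1$ forces $z\le\pi/2$. For each $y$, the function $\delta$ is continuous and positive on $[0,\pi/2]$. It therefore suffices to treat all sufficiently large $y$.

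The density of $|X|$ is proportional to $e^{-V}$ on $(0,\infty)$, where

$$V''(x)=1+\frac{2y}{x^2}-\frac{z^2}{\cosh^2(zx)}\ge1+\frac{2y-1}{x^2}.$$

The inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}|X|\le\mathbb E[1/V''(|X|)]$. By Jensen's inequality,

$$\operatorname{Var}|X|\le\frac{\mathbb EX^2}{\mathbb EX^2+2y-1}.$$

By (7), the right side tends to $1/2$ uniformly for $z\le\pi/2$. So $\operatorname{sd}|X|\le3/4$ for large $y$.

Put $\sigma=\sqrt w>1$ and $W=\sqrt{m'-w}$. Under the optimal coupling, $|X|$ and $|m+\sigma Z|$ are within $W$ in $L^2$. Hence

$$W\ge\sigma\operatorname{sd}|m/\sigma+Z|-3/4.$$

Projection onto the first two nonconstant Hermite polynomials gives

$$\operatorname{Var}|t+Z|\ge(2\Phi(t)-1)^2+2\varphi(t)^2.$$

On $t\ge0$, the right side increases from $1/\pi$ to $1$.

If $\sigma\ge3$, it follows that $W\ge\sigma/2-3/4\ge\sigma/4$. If $\sigma<3$ and $W<\sigma$, then $m'<18$, so $m^2\ge\beta>2y-17$. For large $y$ this gives $W\ge0.95\sigma-3/4\ge\sigma/5$. In every case $W\ge\sigma/5$, so $\delta=W^2/(W^2+\sigma^2)\ge1/26$. ∎

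## B Proofs of Stability and Convergence

We use the classical Ostrowski–Reich argument for Gauss–Seidel iteration.

**Lemma 2.** *Let $M$ be symmetric with positive diagonal, and let $G$ be one sweep of exact coordinate minimization of $E(\xi)=\xi^{\mathsf T}M\xi$. The spectral radius of $G$ is less than one if $M\succ0$, at most one if $M\succeq0$, and greater than one otherwise.*

*Proof.* Let $M_L$ be the lower triangle of $M$, including the diagonal. Then $G\xi-\xi=-M_L^{-1}M\xi$. For constants $c,c'>0$,

$$E(\xi)-E(G\xi)=\sum_iM_{ii}(G\xi-\xi)_i^2\ge c\|M\xi\|^2\ge c'|E(\xi)|.$$

If $M\succeq0$, then $G$ fixes $\ker M$ and contracts the quotient by $\ker M$ in the norm $\sqrt E$. If $E(\xi)<0$ for some $\xi$, then $|E(G^n\xi)|$ grows exponentially. ∎

**Proof of Theorem 1.** The derivative of the tilted mean in $h$ is the tilted variance. At a fixed point this equals $v_i/(1-\delta_i)$. The mean update sets $\nu_i$ to the tilted mean divided by $v_i$, minus $h$. Its derivative in $h$ is therefore $\delta_i/(1-\delta_i)$.

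By (1), $\partial h/\partial\nu_j=\Sigma_{ij}/v_i$ for $j\ne i$, and $\partial h/\partial\nu_i=0$. Let $R$ be the correlation matrix of $\Sigma$, and put $\xi_i=\sqrt{v_i}\,d\nu_i$. The linearized update is

$$\xi_i\leftarrow\frac{\delta_i}{1-\delta_i}\sum_{j\ne i}R_{ij}\xi_j.$$

For EP this is zero. For QP, the coordinates outside $S$ vanish after one sweep. On $S$, the update is coordinate minimization for $M=\operatorname{diag}(1/\delta_i)-R_{SS}$. By Lemma 2, mean-stability is equivalent to $M\succeq0$. With $D=\operatorname{diag}(\delta_i/v_i)$, this says $D^{1/2}\Sigma D^{1/2}\preceq I$, which is (5). ∎

**Proof of Theorem 2.** Let $\varepsilon=0$. Updates preserve $\boldsymbol\nu=0$, and every zero-mean fixed point has $\boldsymbol\nu=0$. Put $s_i=-\tau_i$ and $b_i=w_{y_i}(0)-1$. For both algorithms, $b_i>0$ on $S$.

By (3), an update chooses $s_i$ so that $s_iv_i=b_i$. Thus $s_i$ stays nonnegative and every update is defined. After the first sweep, $s_i=0$ outside $S$. The remaining updates are exact coordinate maximization of

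$$\Psi(\boldsymbol s)=\log\det\big(\Gamma^{-1}-\operatorname{diag}(s_i)\big)+\sum_{i\in S}b_i\log s_i,$$

because $\partial_i\Psi=b_i/s_i-v_i$.

The function $\Psi$ is smooth and strictly concave. Its domain is bounded, since $0<s_i<1/\Gamma_{ii}$, and $\Psi\to-\infty$ at the boundary. So the iterates stay in a compact set. The sweep is continuous and strictly increases $\Psi$ except at the unique maximizer. Hence the iterates converge to that maximizer, which proves (a).

The sweep commutes with $\boldsymbol\nu\mapsto-\boldsymbol\nu$, so its Jacobian at this fixed point is block diagonal. Apart from zero rows outside $S$, the $\boldsymbol\tau$ block is Gauss–Seidel for $-\nabla^2\Psi\succ0$. It has spectral radius less than one. The $\boldsymbol\nu$ block is the Jacobian of the mean sweep. Theorem 1 now gives (c).

For EP, the whole Jacobian has spectral radius less than one. In a suitable norm, the sweep is therefore a contraction of a small closed ball into itself, uniformly for small $\varepsilon$. At $\varepsilon=0$, the standard trajectory enters the interior of this ball after finitely many sweeps. By continuity, so do the trajectories for small $\varepsilon$ and nearby initializations. The fixed point of a uniform contraction depends continuously on $\varepsilon$, which proves (b). ∎

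## C Proof of Theorem 4

We use two standard facts about a symmetric matrix $Q$ with nonpositive off-diagonal entries. If $Q\succ0$, then $Q^{-1}$ is entrywise nonnegative. For any vector $\boldsymbol\mu>0$,

$$Q\succeq\operatorname{diag}\big((Q\boldsymbol\mu)_i/\mu_i\big),\tag{8}$$

because the difference is the form $-\sum_{i<j}Q_{ij}\mu_i\mu_j(\xi_i/\mu_i-\xi_j/\mu_j)^2$.

**Positivity.** We have $\boldsymbol\eta>0$. If $\boldsymbol\nu\ge0$, then $\boldsymbol\mu>0$, and at site $i$,

$$h=\eta_i+\sum_{j\ne i}\Sigma_{ij}(\eta_j+\nu_j)/v_i>0.$$

By (4), the updated $\nu_i$ is nonnegative. So every fixed point reached from the standard initialization is positive.

**Covariance.** At a positive fixed point, apply (8) to $\Sigma^{-1}$. Equation (4) and Lemma 1(a) give

$$\Sigma^{-1}\succeq\operatorname{diag}(\nu_i/\mu_i)\succeq\operatorname{diag}(\delta_i/v_i).$$

Thus the fixed point is mean-stable, and Theorem 3 gives the upper bound.

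By (1) and (4), $(\Gamma^{-1}\boldsymbol\mu)_i=\eta_i+\beta_i/\mu_i$, where $\beta_i=\theta_i=0$ outside $S$. Applying (8) to $\Gamma^{-1}$ gives

$$\Gamma^{-1}\succeq\operatorname{diag}(a_i\theta_i).\tag{9}$$

Lemma 1(b) and (c) give $\tau_i=a_i(1/w_i-1)\le9a_i\theta_i$. Hence $\Sigma^{-1}\preceq10\Gamma^{-1}$.

**Mean.** The mode satisfies $(\Gamma^{-1}\hat{\boldsymbol f})_i=\eta_i+2y_i/\hat f_i$, with the last term omitted outside $S$. Subtract this from the equation for $\boldsymbol\mu$ and use $\Gamma^{-1}\succeq2I$. By the inequality of arithmetic and geometric means,

$$2\|\boldsymbol\mu-\hat{\boldsymbol f}\|^2\le\sum_{i\in S}(\mu_i-\hat f_i)\Big(\frac{\beta_i}{\mu_i}-\frac{2y_i}{\hat f_i}\Big)\le\sum_{i\in S}\big(\sqrt{\beta_i}-\sqrt{2y_i}\big)^2.$$

Each term is at most $|\beta_i-2y_i|\le3Y\theta_i$. Since $a_iv_i=w_i\ge1/3$, the sum is at most $9Y(\max_iv_i)\sum_ia_i\theta_i$. Evaluating (9) on $\mathbf 1$ gives $\sum_ia_i\theta_i\le2N+\mathbf 1^{\mathsf T}K^{-1}\mathbf 1$, as required.

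**Existence.** The case $S=\emptyset$ is immediate. Otherwise, for $\boldsymbol z\in(0,\infty)^S$, let $\boldsymbol\mu(\boldsymbol z)$ minimize the strictly convex function

$$\tfrac12\boldsymbol f^{\mathsf T}\Gamma^{-1}\boldsymbol f-\boldsymbol\eta^{\mathsf T}\boldsymbol f-\sum_{i\in S}\beta_i(z_i)\log f_i.$$

The minimizer is continuous in $\boldsymbol z$. It satisfies

$$\boldsymbol\mu\ge\Gamma\boldsymbol\eta>0,\qquad \boldsymbol\mu^{\mathsf T}\Gamma^{-1}\boldsymbol\mu=\boldsymbol\eta^{\mathsf T}\boldsymbol\mu+\sum_i\beta_i.$$

Its entries therefore lie between positive constants independent of $\boldsymbol z$.

For $i\in S$, put $a_i=m_i^2/\mu_i^2$ and define $\nu_i,\tau_i$ by (3). Set them to zero outside $S$. By (4), the matrix $Q=\Gamma^{-1}+\operatorname{diag}(\tau_i)$ satisfies $Q\boldsymbol\mu=\boldsymbol\eta+\boldsymbol\nu$, with $\boldsymbol\nu\ge0$. So (8) gives $Q\succeq\operatorname{diag}(\eta_i/\mu_i)$. By Lemma 1(b) and (7), $\tau_i$ is bounded above. Thus $(Q^{-1})_{ii}$ also lies between positive constants.

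On the other hand, $w_i/a_i=\mu_i^2w_i/m_i^2$ tends to infinity as $z_i\to0$ and to zero as $z_i\to\infty$, uniformly in the other coordinates. The continuous functions $(Q^{-1})_{ii}-w_i/a_i$ therefore have opposite signs on the corresponding opposite faces of a box. By the Poincaré–Miranda theorem they have a common zero. At that zero, the marginals and sites satisfy all of (3), so they form a positive fixed point. ∎

## D Proof of Theorem 5

**Part (b).** At the zero-mean EP fixed point, $\tau_i=-2y_i/v$. So

$$v=\frac{1+2N\bar y}{1/k+2N}=\bar y+O(1/N).$$

By Fatou's lemma, the expected log loss is lower semicontinuous in $(\mu,v)$. Apply Theorem 2(b) and Proposition 1.

**Part (a).** Positive constants $c,C$ depend only on $k$ and $Y$, and $N$ is taken large after they are fixed. Index the updates by $n\ge1$ and extend the counts periodically. Update $n$ replaces $(\nu_{n-N},\tau_{n-N})$ by $(\nu_n,\tau_n)$. For $j\le0$, set $(\nu_j,\tau_j,z_j)=(0,-2,0)$.

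Let $P_n=1/v_n$ and $H_n=\mu_n/v_n$ describe $q$ after update $n$. Then $P_0=1/k$, $H_0=\varepsilon/k$, and

$$h_n=H_{n-1}-\nu_{n-N},\quad a_n=P_{n-1}-\tau_{n-N},\quad H_n=\frac{h_n}{1-g_n},\quad P_n=\frac{a_n}{w_n}.$$

As long as the updates are defined, $h_n\ge H_0>0$ and $0<\nu_n=g_nH_n<H_n$.

*Estimates for one update.* Continuity and Lemma 1 give $c\le g\le1-c$ for $0\le z\le1$.

The function $m-z$ is the logarithmic derivative of the even polynomial $\mathbb E(z+Z)^{2y}$. So, as $z\to\infty$,

$$m=z+2y/z+O(z^{-3}),\qquad m'=1-2y/z^2+O(z^{-4}).$$

Together with $1/m'\le1/w\le1+2y/z^2$, this gives

$$\tau\mu^2=2y+O(z^{-2}),\qquad \beta=2y+O(z^{-2}),\qquad \nu\mu=\beta+\tau\mu^2=4y+O(z^{-2}).$$

These three quantities are continuous functions of $z\ge0$ and are therefore bounded. Note that $H\mu=m^2/w\le C(1+z^2)$, $\nu\mu=gH\mu$ and $\beta=w\theta H\mu$. Treating $z\le1$ and $z\ge1$ separately gives

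$$\min(\nu_n,\beta_n/\mu_n)\ge c\min(H_n,1/\mu_n).\tag{10}$$

Whenever $\mu_n$ lies between fixed positive constants, we also have

$$\nu_n=\frac{4y_n}{\mu_n}+O(1/H_n),\qquad \tau_n=\frac{2y_n}{\mu_n^2}+O(1/H_n).\tag{11}$$

*Stage 1: exponential growth.* Choose an interval $[l,L]\subset(0,\infty)$ that contains $1/k$ and all the numbers $2/(w_y(0)-1)$ for $1\le y\le Y$. Let $\kappa$ be a small constant, and assume $H_0\le\kappa$. Let $T$ be the first index with $H_T>\kappa$. We claim that for $1\le n\le T$,

$$H_n\ge(1+c_1)H_{n-1},\qquad l/2\le P_n\le2L,\qquad w_n-1\ge c,\tag{12}$$

where $c_1,c>0$ do not depend on $\kappa$.

Assume (12) before $n$. Then $\tau_{n-N}<0$, so $a_n\ge l/2$ and $z_n\le CH_{n-1}\le C\kappa$. For small $\kappa$, this gives $g_n\ge c$ and, by Lemma 1(e), $w_n-1\ge c$. Also $\nu_{n-N}\le(1+c_1)^{1-N}H_{n-1}$. The first inequality follows for small $c_1$ and large $N$.

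For the middle inequality, write $b_j=w_{y_j}(z_j)-1$. Then

$$P_n=\frac{1+b_{n-N}}{1+b_n}\cdot\frac{P_{n-1}-\tau_{n-N}}{1+b_{n-N}}.$$

The second factor is a convex combination of $P_{n-1}$ and $-\tau_{n-N}/b_{n-N}$. The latter equals $P_{n-N}$ if $n>N$ and lies in $[l,L]$ otherwise. The first factor is $\exp O(z_n+z_{n-N})$, by Lemma 1(e). Geometric growth gives $\sum_{j\le n}z_j\le C\kappa$. Hence $P_n\in[le^{-C\kappa},Le^{C\kappa}]$, which proves (12) for small $\kappa$.

Fix this $\kappa$, and put $\varepsilon_1=\min(k\kappa,1/2)$. We obtain $T=O(\log(1/\varepsilon))$ and $c\le\mu_T\le C$. Moreover,

$$c\le-\tau_j\le C,\qquad \nu_j\le C(1+c_1)^{j-T}\qquad(j\le T).\tag{13}$$

*Stage 2: linear growth.* Let $M$ be a large constant, and consider $T<n\le T+N-M$. We show by induction that

$$H_n\ge H_{n-1}+c,\qquad s_0\le\mu_n\le s_1,\tag{14}$$

for positive constants independent of $M$.

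By (13), $a_n>0$, and $\nu_{n-N}$ is as small as we wish when $M$ is large. In particular $H_n\ge\kappa/2$. Expanding $H_n=P_n\mu_n$ and using (4) gives

$$P_{n-1}(\mu_n-\mu_{n-1})=\beta_n/\mu_n-\nu_{n-N}+\tau_{n-N}\mu_n.\tag{15}$$

If $\mu_n>\mu_{n-1}$, then (13) and (15) force $c\mu_n^2\le\beta_n\le2Y+1$. This gives the upper bound $s_1$.

Now (10) gives $\min(\nu_n,\beta_n/\mu_n)\ge c_2$ for a constant $c_2>0$. Choose $M$ so that $\nu_{n-N}\le c_2/2$. Then $H_n\ge H_{n-1}+c_2/2$. If $\mu_n<\mu_{n-1}$, then (15) forces $C\mu_n\ge c_2/2$. This gives the lower bound $s_0$ and proves (14).

*Stage 3: concentration persists.* Enlarge $[s_0,s_1]$ so that $s_1\ge2\sqrt Y$ and $s_0\le1/s_1$. For $s\in[s_0,s_1]$ and $1\le y\le Y$,

$$1.6s_0\le\frac{2s}{s^2+1}\le\frac{4y/s}{2+2y/s^2}\le\sqrt Y\le s_1/2.\tag{16}$$

We claim that $\mu_n\in[s_0,s_1]$ and $P_n\ge N$ for all $n>T+N-M$. Assume this before $n$, and add up the sites with $n-N<j<n$. At most $M$ of them have $j\le T$, and these are bounded by (13). For the others, $\sum1/H_j=O(\log N)$ by (14) and the induction hypothesis. Summing (11) over those others gives

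$$h_n=\sum_j\frac{4y_j}{\mu_j}+O(\log N),\qquad a_n=\sum_j\Big(2+\frac{2y_j}{\mu_j^2}\Big)+O(\log N).\tag{17}$$

So $a_n\ge N$, and (16) gives $h_n/a_n\in[1.5s_0,0.6s_1]$. It follows that $z_n^2\ge cN$. Hence $\mu_n=(1+O(1/N))h_n/a_n$, and $P_n\ge a_n$ by (6). This proves the claim. In particular, all updates are defined.

*Stage 4: accuracy.* For $n>T+2N$, the errors in (17) are $O(1)$. Put $\xi_j=\sqrt{\bar y}/\mu_j$. With sums over $n-N\le j<n$, so that $\sum_jy_j=N\bar y$, we obtain

$$\xi_n-1=\frac{\sum_jy_j(\xi_j-1)^2}{2\sum_jy_j\xi_j}+O(1/N).$$

Thus $\xi_n\ge1/2$, and so $|\xi_n-1|\le\xi_n$. One sweep later, and from then on,

$$|\xi_n-1|\le\tfrac12\max_{n-N\le j<n}|\xi_j-1|+O(1/N).$$

After $O(\log N)$ further sweeps, $\mu_n=\sqrt{\bar y}+O(1/N)$ at every update. Summing (11) once more gives $P_n=4N+O(1)$.

Finally, let $U$ be the predictive intensity, either $f^2$ or its Gamma approximation. By convexity of the KL divergence, the excess log loss is at most

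$$\mathbb E\big[U-\bar y-\bar y\log(U/\bar y)\big].$$

We have $\mathbb EU=\bar y+O(1/N)$ and $\mathbb E\log U=\log\bar y+O(1/N)$. For $f^2$, the second estimate follows from $\mathbb E\log(1+sZ)^2=O(s^2)$ as $s\to0$. For the Gamma variable, it holds because the shape parameter is of order $N$. The excess log loss is therefore $O(1/N)$. ∎
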